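# Learning Nondeterministic Node Selecting Tree Transducers in Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carme, Lemay, and Niehren showed how to identify deterministic node selecting tree transducers (NSTTs) from completely annotated examples in polynomial time and data. We remove the assumption of determinism. A single polynomial time algorithm identifies the query of any NSTT from a sample of polynomial size. The bound depends only on the size of the NSTT and that of an unambiguous automaton for its domain, neither of which is known to the learner. This covers all deterministic NSTTs, and also all NSTTs with total languages, however ambiguous they are. The latter can be exponentially smaller than deterministic NSTTs and superpolynomially smaller than multiplicity automata. Examples are stored with shared subtrees. Neither the sharing nor the dependence on the domain can be dropped.

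**Keywords:** node queries, nondeterministic tree automata, grammatical inference, characteristic samples.

## 1 Introduction

Extracting information from an `HTML` or `XML` document amounts to choosing nodes of a tree. Carme, Lemay, and Niehren [5] represent such node queries by *node selecting tree transducers* (NSTTs). These are tree automata that read a tree together with a Boolean annotation, and accept at most one annotation per tree. The main theorem of [5] states that *deterministic* NSTTs can be identified in polynomial time and data from completely annotated examples.

Determinism is costly. A nondeterministic transducer can guess why a node is selected, or why it is not, and check only that reason. A deterministic one must keep track of all possible reasons at once. Nondeterminism, however, is usually an obstacle to learning: nondeterministic word automata are not identifiable from polynomial data [6].

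We show that for NSTTs this obstacle concerns only the *domain*, the set of trees for which some annotation is accepted. Our main result (Theorem 1) is a deterministic polynomial time learner with the following property. For every NSTT $A$ and every unambiguous automaton $D$ recognizing its domain, the query of $A$ has a characteristic sample of size polynomial in $|A|+|D|$.

If $A$ is deterministic, then $D$ is obtained by projection, and we recover the theorem of [5]. If $A$ annotates every tree, then $D$ has one state. Hence *all nondeterministic NSTTs with total languages are identifiable in polynomial time and data*. As a by-product, we answer the closing question of [5] on deterministic NSTTs with total languages.

We bound the total size of the sample, with equal subtrees stored once. A bound on the number of examples alone would be weaker, since one huge example could then buy the learner exponential time.

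Our learner does not merge states. It reads candidate transducers that are encoded in the trees of the sample. Encoding the target is not enough, because the learner must succeed on every correctly annotated superset of the characteristic sample. Such a superset may encode any number of wrong candidates that fit all the examples. The work lies in rejecting them. To this end, each candidate comes with nearly optimal strategies for certain zero-sum games. From a small tree on which two candidates disagree, we compute a proof that one of them has made a false claim, *without knowing the correct annotation of that tree*.

**Related Work.** The learning model is due to Gold [8] and de la Higuera [6], and is close to the teaching model of Goldman and Mathias [9]. The algorithm of [5] adapts `RPNI` for trees [19]. It has been extended to pruned examples [4], to $n$-ary queries [14], and to schemas [18], in each case with deterministic target automata.

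The strongest earlier route past determinism that we know is linear algebra. Multiplicity tree automata are learnable from membership and equivalence queries, as shown by Habrard and Oncina [10] and, for trees with sharing, by Marušić and Worrell [16]. Query learners can be simulated on characteristic samples [9]. This route reaches unambiguous NSTTs if multiplicity automata are allowed as hypotheses. It cannot give a polynomial bound for total NSTTs (Proposition 3).

Mendoza-Drosik [17] infers nondeterministic functional word transducers under a local prefix-preservation restriction. Bshouty [3] learns Boolean functions with queries, in time polynomial in their DNF and CNF sizes together. His hypothesis resembles totality, in that both answers have small nondeterministic descriptions.

We borrow several tools:

- the basis construction for tree automata of Seidl [21];
- observation tables in the style of Angluin [2];
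- small-support strategies [1, 15], whose use as competing certificates for the value of a game we take from Fortnow et al. [7];
- Ko's argument on dominating sets in tournaments [13].

Separating two targets by the union of their teaching sets is the non-clashing condition of [12]. Our contribution is the choice of games and the comparison procedure in Section 5.

## 2 Node Queries in Shared Trees

We fix a finite alphabet $\Sigma$ of binary symbols $f$ and constants $a$, with at least one of each. A *context* $c$ is a tree with exactly one occurrence of an extra constant $\bullet$. Substituting $t$ for $\bullet$ gives the tree $c[t]$.

The *shared size* $\|t\|$ of a tree or context is the number of its distinct subtrees. All algorithms store trees as acyclic graphs with one vertex per distinct subtree. An ordinary tree can be put in this form in polynomial time. We will use the bounds
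$$\|c[t]\|\le\|c\|+\|t\|,\qquad \|c[f(\bullet,t)]\|,\ \|c[f(t,\bullet)]\|\le\|c\|+\|t\|+1. \tag{1}$$

An *annotation* of $t$ is a tree $\beta$ over $\mathsf{Bool}$ of the same shape. Pairing labels gives the annotated tree $t\times\beta$ over $\Sigma\times\mathsf{Bool}$. We write $t\times\mathsf{false}$ when no node is marked true. A set of annotated trees is *functional* if it contains at most one annotation of each tree, and *total* if it contains at least one.

A *node query* $q$ assigns an annotation $q(t)$ to each tree $t$. Its language $\mathsf{lan}_q=\{t\times q(t)\mid t\text{ a tree}\}$ is functional and total.

## 3 Tree Automata and Chains

Tree automata are bottom-up and possibly nondeterministic, with rules $a\to p$ and $f(p_1,p_2)\to p$. A run is *successful* if its root state is final. The size $|D|$ of an automaton counts its states and the symbols in its rules. An automaton is *unambiguous* if no tree has two successful runs.

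Let $\mathsf{odd}(D)$ be the set of trees on which $D$ has an odd number of successful runs. If $D$ is unambiguous, then $\mathsf{odd}(D)$ is its language $L(D)$.

Let $x_D(t)$ be the vector over $\mathbb F_2$ that counts, for each state, the runs on $t$ with that root state. The vector $x_D(f(t_1,t_2))$ is a bilinear function of $x_D(t_1)$ and $x_D(t_2)$. Consequently, each context $c$ determines a linear form $y_D(c)$ such that
$$c[t]\in\mathsf{odd}(D)\iff y_D(c)\,x_D(t)=1 .$$

The next notion is a triangular form of the familiar fooling sets.

**Definition 1.** *A* chain *of length $m\ge0$ for a set of trees $K$ is a sequence $(t_1,c_1),\dots,(t_m,c_m)$ of trees and contexts such that $c_i[t_i]\in K$ for all $i$, and $c_j[t_i]\notin K$ for all $j<i$.*

**Lemma 1.** *Let $N$ and $D$ be tree automata with $r$ and $s$ states, and let $K=L(N)\setminus\mathsf{odd}(D)$.*

1. *Membership in $K$ is decidable in polynomial time.*
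2. *Emptiness of $K$ is decidable in polynomial time. If $K\neq\emptyset$, some $t\in K$ with $\|t\|\le r(s+1)$ can be computed in polynomial time.*
3. *Every chain for $K$ has length at most $r(s+1)$.*

*Proof.* For item 1, compute for each distinct subtree its set of reachable states in $N$ and its vector $x_D$.

For the other items, extend $D$ to $D^+$ by a new final state $\top$, with rules $a\to\top$ and $f(\top,\top)\to\top$ for all symbols. This adds exactly one successful run on every tree.

View the rules of $N$ as a ranked alphabet, and let $h$ relabel each rule by its symbol in $\Sigma$. We define an automaton $E$ over this alphabet. Its states are the pairs of a state of $N$ and a state of $D^+$, and its final states are the pairs of final states. It has the rule
$$\rho((p_1,p_1'),(p_2,p_2'))\to(p,p')$$
whenever $\rho$ is the rule $f(p_1,p_2)\to p$ of $N$ and $f(p_1',p_2')\to p'$ is a rule of $D^+$. Constants are treated in the same way. A tree $\tau$ lies in $\mathsf{odd}(E)$ exactly if it spells a successful run of $N$ on $h(\tau)$ and $h(\tau)\notin\mathsf{odd}(D)$. Thus $K=h(\mathsf{odd}(E))$, and $E$ has $r(s+1)$ states.

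For item 2, build a list of trees, starting from the empty list. Add a constant, or a tree $\rho(\tau_1,\tau_2)$ with $\tau_1,\tau_2$ already listed, whenever its vector $x_E$ is outside the span of the listed vectors. This stops after at most $r(s+1)$ additions. By bilinearity and induction, the listed vectors then span all vectors $x_E(\tau)$. So $\mathsf{odd}(E)$ is nonempty if and only if it contains a listed tree $\tau$. The list is closed under subtrees, hence $\|h(\tau)\|\le\|\tau\|\le r(s+1)$.

For item 3, choose for each $i$ a tree $\gamma_i[\tau_i]\in\mathsf{odd}(E)$ with $h(\gamma_i)=c_i$ and $h(\tau_i)=t_i$. For $j<i$ we have $\gamma_j[\tau_i]\notin\mathsf{odd}(E)$, since $c_j[t_i]\notin K$. The matrix with entries $y_E(\gamma_j)\,x_E(\tau_i)$ is therefore triangular with unit diagonal. Its rank $m$ is at most the number of states of $E$. ∎

## 4 Node Selecting Tree Transducers and Their Conflicts

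**Definition 2 ([5]).** *An* NSTT *is a tree automaton $A$ over $\Sigma\times\mathsf{Bool}$ with a functional language. Its query maps $t$ to the annotation accepted by $A$ if there is one, and selects no node of $t$ otherwise.*

We call $A$ *total* if $L(A)$ is total. The *domain* $\mathsf{dom}(A)$ is the set of trees with an accepted annotation. A *domain automaton* for $A$ is a tree automaton $D$ over $\Sigma$ with $\mathsf{odd}(D)=\mathsf{dom}(A)$. In particular, every unambiguous automaton recognizing $\mathsf{dom}(A)$ is a domain automaton.

**Lemma 2.** *Let $q$ be the query of an NSTT $A$ with at most $n$ states, where $n\geq1$. Then $\|t\times q(t)\|\le n\|t\|$, and $t\times q(t)$ can be computed from $A$ and $t$ in polynomial time.*

*Proof.* Proceed bottom-up. For each distinct subtree $u$ and each state $p$, store one annotated version of $u$ that has a run into $p$, if any exists, building it from previously stored trees. If a version of $t$ is stored for a final state, it equals $t\times q(t)$ by functionality. Otherwise the answer is $t\times\mathsf{false}$. ∎

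The learner will handle pairs that claim to consist of an NSTT and a domain automaton. It cannot fully verify this claim, so we allow arbitrary pairs.

**Definition 3.** *A* description *is a pair $M=(A,D)$ of tree automata over $\Sigma\times\mathsf{Bool}$ and $\Sigma$. It is an* $n$-description *if both have at most $n$ states, where $n\ge1$. We put*
$$[M]=L(A)\cup\{t\times\mathsf{false}\mid t\notin\mathsf{odd}(D)\},\qquad M(t)=\{\beta\mid t\times\beta\in[M]\}.$$
*The set of* conflicts *of two descriptions is*
$$\mathsf{conf}(M,M')=\{t\mid \exists\beta\in M(t)\ \exists\beta'\in M'(t).\ \beta\ne\beta'\}.$$

States are numbered consecutively, so there are $2^{O(n^3)}$ $n$-descriptions. We call $M$ *functional* if $\mathsf{conf}(M,M)=\emptyset$. If $A$ is an NSTT with query $q$ and $D$ is a domain automaton for it, then $[(A,D)]=\mathsf{lan}_q$.

**Proposition 1.** *Let $M$ and $M'$ be descriptions.*

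1. *The conditions $t\times\beta\in[M]$, $M(t)=\emptyset$, $t\in\mathsf{conf}(M,M')$, and $\mathsf{conf}(M,M')=\emptyset$ are decidable in polynomial time.*
2. *If there is a conflict, one can compute in polynomial time a conflict $\mathsf{wit}(M,M')=\mathsf{wit}(M',M)$.*
3. *For $n$-descriptions, this tree has shared size at most $10n^2$, and every chain for $\mathsf{conf}(M,M')$ has length at most $10n^2$.*

*Proof.* The first two conditions in item 1 are checked by bottom-up evaluation.

Let $M=(A,D)$ and $M'=(A',D')$ be $n$-descriptions. Their conflict set is the union of three sets of the form treated in Lemma 1.

- The first contains the trees for which $A$ and $A'$ accept different annotations. An automaton with at most $2n^2$ states recognizes it, by guessing both runs and recording whether the annotations have differed. Here we take $s=0$.
- The second contains the trees outside $\mathsf{odd}(D')$ for which $A$ accepts an annotation that selects some node. Here $r\le2n$ and $s\le n$.
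- The third is symmetric to the second.

Lemma 1 gives the remaining tests and the witness. We make $\mathsf{wit}$ symmetric by first sorting its two arguments. A chain for the union splits into three subsequences that are chains for the three sets. Its length is thus at most $2n^2+4n(n+1)\le10n^2$. ∎

## 5 Inducing Nondeterministic NSTTs

### 5.1 Identification in Polynomial Time and Data

A *sample* $S$ is a finite functional set of annotated trees. Its size $\|S\|$ is the sum of their shared sizes. A query $q$ is *consistent* with $S$ if $S\subseteq\mathsf{lan}_q$.

**Definition 4.** *A* learner *maps every sample to an NSTT whose query is consistent with it. A sample $S_0\subseteq\mathsf{lan}_q$ is* characteristic *for $q$ if the learner returns an NSTT with query $q$ on every sample $S$ with $S_0\subseteq S\subseteq\mathsf{lan}_q$.*

A class of NSTTs is *identifiable in polynomial time and data* if some learner runs in time polynomial in $\|S\|$, and the query of each member $A$ has a characteristic sample of size polynomial in $|A|$. As in [5], this sample should be computable in polynomial space.

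Trees can carry bit strings. Fix symbols $a$ and $f$, and put
$$\mathsf{code}(\varepsilon)=a,\quad \mathsf{code}(x0)=f(\mathsf{code}(x),a),\quad \mathsf{code}(x1)=f(\mathsf{code}(x),f(a,a)).$$
Then $|x|<\|\mathsf{code}(x)\|\le|x|+2$, and $x$ can be recovered by following the leftmost branch.

### 5.2 Certificates

The idea is as follows. By Proposition 1, the conflicts between two small descriptions admit only short chains. A candidate will exhibit descriptions whose chains are as long as possible, subject to a penalty for frequent conflicts. Suppose that a second candidate deviates from the first in a place that their examples do not cover. Then most chains exhibited by one candidate can be made one step longer against the other. This will contradict their claims of optimality.

Fix a parameter $n\ge1$ and put
$$d=10n^2,\qquad \lambda=10(d+1),\qquad b_k=(d-k)d+1\quad(1\le k\le d).$$
For $1\le k<d$ we have
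$$b_{k+1}+k+1\le b_k\qquad\text{and}\qquad b_k+k\le d^2. \tag{2}$$

Let $C$ be a description of any size. For each *level* $1\le k<d$, we define a finite zero-sum game.

- The maximizer chooses a *ladder* $g=(H;(t_1,c_1),\dots,(t_m,c_m))$ for $C$. Here $H$ is an $n$-description, and the pairs form a chain for $\mathsf{conf}(H,C)$. We require $0\le m\le d+1$, $\|t_i\|\le k$, and $\|c_i\|\le b_k$.
- The minimizer chooses a *probe* $(u,z)$. This is a pair of trees with $\|u\|\le k$ and $\|z\|\le d^2$.

Relative to $C$, we say that $u$ *hits* $g$ if $c_i[u]\in\mathsf{conf}(H,C)$ for some $i$. We say that $g$ *fails* at $z$ if $H(z)=\emptyset$ or $z\in\mathsf{conf}(H,C)$. The payoff is
$$\mathsf{pay}_C(g,(u,z))=m-\lambda\cdot\mathbf 1[u\text{ hits }g]-\lambda^2\cdot\mathbf 1[g\text{ fails at }z].$$
When an argument of $\mathsf{pay}_C$ is a nonempty list, we take the average over that list. Lists may contain repetitions.

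**Definition 5.** *A* certificate *consists of:*

- *a parameter $n$, written in unary;*
- *a functional description $C$, called its* center;
- *a list of $n$-descriptions, called its* guides;
- *for each $1\le k<d$, a rational number $\alpha_k$, a nonempty list $F_k$ of level $k$ ladders for $C$, and a nonempty list $P_k$ of level $k$ probes.*

*It is* truthful *if the following claims hold for all $1\le k<d$:*

- **(T)** $C(t)\ne\emptyset$ *for every tree $t$;*
- **(L)** $\mathsf{pay}_C(F_k,p)\ge\alpha_k-\frac1{10}$ *for every level $k$ probe $p$;*
- **(U)** $\mathsf{pay}_C(g,P_k)\le\alpha_k+\frac1{10}$ *for every level $k$ ladder $g$ for $C$.*

*A* refutation *is a false instance of one of these claims.*

By Proposition 1, one can check in polynomial time whether a string denotes a certificate, and whether a given instance refutes it. The center need not be an $n$-description. The guides play no role before Section 5.4.

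**Lemma 3.** *Let $[C]$ be functional and total, and let $n\ge1$. There are numbers $\alpha_k$ and lists $F_k,P_k$, of total length polynomial in $n$, that make a certificate with center $C$ and parameter $n$ truthful. They can be found in space polynomial in $n$ and the size of $C$.*

*Proof.* We use the following theorem [1, 15]. Consider a zero-sum game with at most $J\ge2$ moves per player and payoffs in an interval of length $\Delta\ge1$, and let $0<\epsilon<1$. Then each player has a list of $O(\Delta^2\epsilon^{-2}\log J)$ moves whose uniform mixture guarantees the value of the game up to $\epsilon$.

In our games both move sets are nonempty. The lengths of the moves and the range of the payoffs are polynomial in $n$. Take $\epsilon=1/20$, and let $\alpha_k$ be the value rounded to a nearest multiple of $1/10$. This gives (L) and (U), while (T) holds by assumption.

Suitable numbers and lists can be found by exhaustive search. The claims (L) and (U) are tested by enumerating all moves, which takes polynomial space. ∎

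A certificate must be backed by examples. Let $U_k$ be the set of first components of the probes in $P_k$. Let $V_k$ be the set of contexts occurring in the ladders of $F_k$, and put $V_d=\{\bullet\}$. The *table* of the certificate consists of the following trees:

1. $c[a]$, for $1\le k\le d$, $c\in V_k$, and every constant $a$;
2. $c[f(u,u')]$, for $1\le k<d$, $c\in V_{k+1}$, $u,u'\in U_k$, and every binary symbol $f$;
3. $z$, for $1\le k<d$ and $(u,z)\in P_k$.

The size of the table is polynomial in the length of the certificate. A sample $S$ *supports* the certificate if $S\subseteq[C]$ and every tree of the table has an annotation in $S$.

### 5.3 Comparing Two Certificates

**Proposition 2.** *Let a sample support two certificates with the same parameter $n$ and centers $C$ and $C'$, at least one of which is an $n$-description. Given a tree $w\in\mathsf{conf}(C,C')$ with $\|w\|\le d$, one can compute a refutation of one of the certificates in polynomial time.*

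*Proof.* Primes mark the components of the second certificate. The argument below uses polynomially many instances of (T), (L), and (U), and constructs each of them explicitly. The algorithm checks each instance when it is used, and stops if it is false. So we assume that the checked instances are true until we exhibit a false one.

Say that the centers *agree* at $x$ if $C(x)=C'(x)\neq\emptyset$. In that case, for every description $H$,
$$x\in\mathsf{conf}(H,C)\iff x\in\mathsf{conf}(H,C'). \tag{3}$$
Both centers are functional and contain the sample, so they agree on both tables. By (T), they also agree at every inspected tree outside $\mathsf{conf}(C,C')$.

*Step 1: descending through the levels.* A *dispute of level $j$* is a pair $(c,s)$ with
$$c\in V_j\cup V_j',\qquad \|s\|\le j,\qquad c[s]\in\mathsf{conf}(C,C').$$
The pair $(\bullet,w)$ is a dispute of level $d$. In a dispute, $s$ is never a constant, since otherwise $c[s]$ would belong to a table. In particular, there is no dispute of level 1.

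Consider a dispute $(c,f(s_1,s_2))$ of level $k+1$. Then $\|s_1\|,\|s_2\|\le k$. Let $R$ consist of $s_1$, $s_2$, the trees in $U_k\cup U_k'$, and the trees $t_i$ of all ladders in $F_k$ and $F_k'$. All these trees have shared size at most $k$. Inspect the trees
$$c'[u]\qquad\text{with }c'\in V_k\cup V_k'\text{ and }u\in R. \tag{4}$$
If one of them is a conflict of $C$ and $C'$, it gives a dispute of level $k$, and we repeat this step with that dispute.

After fewer than $d$ repetitions, we have a dispute $(c,f(s_1,s_2))$ of some level $k+1$, with $1\le k<d$, such that the centers agree on all trees (4). The hypotheses are symmetric in the two certificates, so we may assume $c\in V_{k+1}$. From now on we omit the index $k$ from $F,F',P,P',U,\alpha,\alpha'$.

*Step 2: choosing a new pair.* We construct a tree $t\in R$ and a context $e$ such that
$$e[t]\in\mathsf{conf}(C,C'),\qquad\text{and the centers agree at }e[u]\text{ for all }u\in U. \tag{5}$$
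If no tree $c[f(u,s_2)]$ with $u\in U$ is a conflict, take $t=s_1$ and $e=c[f(\bullet,s_2)]$.

Otherwise, choose $u_0\in U$ such that $c[f(u_0,s_2)]$ is a conflict, and take $t=s_2$ and $e=c[f(u_0,\bullet)]$. For $u\in U$, the tree $e[u]=c[f(u_0,u)]$ is in the table of the first certificate. So (5) holds in this case too.

By (1) and (2), we have $\|e\|\le b_k$, and $(u,e[u])$ is a level $k$ probe for every $u\in R$.

*Step 3: comparing the claimed values.* The chain conditions of the ladders in $F$ and $F'$ involve only trees of the form (4). By (3), each of these ladders is therefore a ladder for both centers. One center is an $n$-description, so their chains have length at most $d$ by Proposition 1.

Whether a probe from $P$ or $P'$ hits such a ladder also depends only on trees (4). The second component of the probe is in a table. Hence $\mathsf{pay}_C$ and $\mathsf{pay}_{C'}$ coincide on these ladders and probes. Claims (L) and (U) give
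$$\alpha'-\tfrac1{10}\le\mathsf{pay}_{C'}(F',P)=\mathsf{pay}_C(F',P)\le\alpha+\tfrac1{10}. \tag{6}$$
The same holds with the certificates exchanged. Thus
$$|\alpha-\alpha'|\le\tfrac2{10}. \tag{7}$$

*Step 4: hits and failures are rare.* Let $B$ be a center that is an $n$-description. The ladder with description $B$ and empty chain is a ladder for $B$, and it is never hit. It does not fail on the table of its certificate, because $B$ is functional and defined there. Its payoff against the probes of that certificate is therefore 0. By (U), the value claimed by that certificate is at least $-1/10$. By (7), we get $\alpha'\ge-3/10$.

Draw $g$ uniformly from $F'$. In the rest of the proof, hits and failures of $g$ are relative to $C'$. For a level $k$ probe $(u,z)$, claim (L) gives
$$d-\lambda\Pr[u\text{ hits }g]-\lambda^2\Pr[g\text{ fails at }z]\ \ge\ \alpha'-\tfrac1{10}\ \ge\ -1 .$$
Since $\lambda=10(d+1)$, it follows that
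$$\Pr[u\text{ hits }g]\le\frac1{10},\qquad \Pr[g\text{ fails at }z]\le\frac1{10\lambda}. \tag{8}$$
We use (8) only for the probes $(u,e[u])$ with $u\in U\cup\{t\}$.

*Step 5: extending the ladders.* Call $g=(H;(t_1,c_1),\dots,(t_m,c_m))$ in $F'$ *extendable* if $t$ does not hit $g$ and $g$ does not fail at $e[t]$. By (8), at least $8/10$ of the ladders in $F'$ are extendable. For these, let $g^+$ be obtained by appending $(t,e)$ to the chain. For the others, put $g^+=g$.

For extendable $g$, we check that $g^+$ is a level $k$ ladder for $C$.

- Its chain has length $m+1\le d+1$, and the size bounds hold by Step 2.
- Since $t$ does not hit $g$, no tree $c_i[t]$ lies in $\mathsf{conf}(H,C')$. These trees are of the form (4), so by (3) none lies in $\mathsf{conf}(H,C)$.
- Since $g$ does not fail at $e[t]$ and $C'(e[t])$ is a singleton, we have $H(e[t])=C'(e[t])$. By (5), $e[t]\in\mathsf{conf}(H,C)$.

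Now let $(u,z)\in P$. Appending the pair adds 1 to the length and leaves failure at $z$ unchanged. It creates a new hit relative to $C$ only if $e[u]\in\mathsf{conf}(H,C)$. By (5) and (3), this implies that $g$ fails at $e[u]$. So for every $g$ in $F'$,
$$\mathsf{pay}_C(g^+,(u,z))\ \ge\ \mathsf{pay}_C(g,(u,z))+\mathbf 1[g\text{ extendable}]-\lambda\cdot\mathbf 1[g\text{ fails at }e[u]].$$

Let $F^+$ be the list of all $g^+$. Averaging over $F'$ and $P$, and using (6), (8), and (7), we obtain
$$\mathsf{pay}_C(F^+,P)\ \ge\ \left(\alpha'-\tfrac1{10}\right)+\tfrac8{10}-\tfrac1{10}\ \ge\ \alpha+\tfrac4{10}.$$
Some ladder in $F^+$ therefore violates claim (U) of the first certificate. The algorithm finds it by evaluating each member of the list. ∎

### 5.4 Finding Small Conflicts

Proposition 2 needs a conflict of shared size at most $10n^2$. This is a problem when a wrong candidate has a parameter $n$ much smaller than the target, since its witness against the target may be too large. The guides solve this problem.

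**Lemma 4.** *Let $M$ be a description with $[M]=\mathsf{lan}_q$. Let $W_n$ be the set of functional $n$-descriptions that have a conflict with $M$. There is a list $\mathcal G_n$ of $O(n^3)$ members of $W_n$, computable in polynomial space, with the following property. If $B\in W_n$ and $[B]$ contains all examples*
$$z\times q(z)\qquad\text{with }z=\mathsf{wit}(G,M)\text{ and }G\in\mathcal G_n, \tag{9}$$
*then for some $G\in\mathcal G_n$ the tree $\mathsf{wit}(G,B)$ exists and lies in $\mathsf{conf}(B,M)$.*

*Proof.* For $G,B\in W_n$, say that $G$ *covers* $B$ if $\mathsf{conf}(G,B)=\emptyset$ or $\mathsf{wit}(G,B)\in\mathsf{conf}(B,M)$.

Every member of $W_n$ covers itself. Of any two members, at least one covers the other. This is clear if they have no conflict. Otherwise they annotate their common witness differently, and at least one of the two annotations differs from that of $q$.

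By averaging, every nonempty subset of $W_n$ has a member that covers at least half of that subset. Choose such a member, remove all that it covers, and repeat. Since $|W_n|\le2^{O(n^3)}$, this yields $O(n^3)$ descriptions that together cover $W_n$. A covering list of this length can be found by exhaustive search in polynomial space.

Let $B$ be as in the statement, and let $G\in\mathcal G_n$ cover it. On $z=\mathsf{wit}(G,M)$, the description $B$ gives the annotation $q(z)$, while $G$ gives another one. So $\mathsf{conf}(G,B)\ne\emptyset$, and the second alternative in the definition of covering holds. ∎

### 5.5 The Learning Algorithm

On a sample $S$, the learner proceeds as follows.

1. **Decode.** For each $t\times\beta\in S$, test whether $t$ is the code of a certificate. Collect the certificates found in this way that are supported by $S$.
2. **Compare.** Consider each ordered pair of collected certificates with a common parameter $n$ and centers $C,B$, where $B$ is an $n$-description. For each guide $G$ of the first, test whether $\mathsf{wit}(G,B)$ exists and lies in $\mathsf{conf}(C,B)$. If so, apply Proposition 2 to this tree and mark the refuted certificate.
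3. **Select.** Take the unmarked certificates whose center is an $n$-description for their own parameter $n$. Scan them by increasing parameter. Keep a center if it has no conflict with any center kept before.
4. **Output.** Return the disjoint union of the first components of the kept centers. If no center is kept, return an automaton with language $S$.

**Theorem 1.** *This deterministic algorithm is a learner and runs in time polynomial in $\|S\|$. For every NSTT $A$ and every domain automaton $D$ for $A$, the query of $A$ has a characteristic sample of size polynomial in $|A|+|D|$. This sample can be computed from $A$ and $D$ in polynomial space.*

*Proof.* *Running time.* The decoded certificates have total length at most $\|S\|$, and their parameters are written in unary. In Step 2, both $G$ and $B$ are $n$-descriptions, so $\|\mathsf{wit}(G,B)\|\le10n^2$, as Proposition 2 requires. All steps thus take polynomial time by Propositions 1 and 2. An automaton with language $S$ is obtained by taking the distinct subtrees of $S$ as states.

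*Consistency.* This is clear if no center is kept. Otherwise, let $X$ be the union of the sets $[B]$ over the kept centers $B$. These centers are functional and pairwise free of conflicts, so $X$ is functional. It contains both $S$ and the language of the output $A^*$. In particular, $A^*$ is an NSTT.

An example of $S$ that selects some node is accepted by the first component of every kept center, hence by $A^*$. If $t\times\mathsf{false}\in S$, then $A^*$ accepts no other annotation of $t$, so its query selects nothing in $t$. The query of $A^*$ is therefore consistent with $S$.

*The characteristic sample.* Let $q$ be the query of $A$ and put $M=(A,D)$, so that $[M]=\mathsf{lan}_q$. Let $n_0$ be least such that $M$ is an $n_0$-description. For each $1\le n\le n_0$, Lemmas 3 and 4 provide a truthful certificate $T_n$ with parameter $n$, center $M$, and guides $\mathcal G_n$.

Let $S_0$ consist of the following trees, for all $n\le n_0$, each annotated according to $q$:

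- the code of $T_n$;
- the trees in the table of $T_n$;
- the trees $\mathsf{wit}(G,M)$ with $G\in\mathcal G_n$.

There are polynomially many such trees, and each has shared size polynomial in $n_0$. By Lemma 2, $\|S_0\|$ is polynomial in $n_0$. The whole construction takes polynomial space.

*Identification.* Let $S_0\subseteq S\subseteq\mathsf{lan}_q$. Every $T_n$ is collected in Step 1. None is marked in Step 2, since a truthful certificate has no refutation.

Consider a collected certificate with parameter $n\le n_0$ whose center $B$ is an $n$-description in conflict with $M$. Then $B\in W_n$, and $[B]\supseteq S$ contains the examples (9). By Lemma 4, some guide $G$ of $T_n$ satisfies $\mathsf{wit}(G,B)\in\mathsf{conf}(B,M)$. Step 2 therefore compares this certificate with $T_n$ and refutes one of the two. Since it cannot refute $T_n$, it marks the certificate of $B$.

Consequently, every center scanned in Step 3 with a parameter at most $n_0$ is free of conflicts with $M$. As $[M]=\mathsf{lan}_q$ is total, each such center $B$ satisfies $[B]\subseteq\mathsf{lan}_q$. These centers have no conflicts with each other, so all are kept. One of them is $M$, the center of $T_{n_0}$.

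Any center $B$ kept later has no conflict with $M$, so it also satisfies $[B]\subseteq\mathsf{lan}_q$. Hence
$$L(A)\subseteq L(A^*)\subseteq\mathsf{lan}_q ,$$
which implies that the query of $A^*$ is $q$. ∎

**Corollary 1.** *The following classes are identifiable in polynomial time and data, all by the same learner:*

1. *all total NSTTs, with no restriction on their ambiguity;*
2. *all unambiguous NSTTs, and in particular all deterministic NSTTs;*
3. *for each fixed $\kappa$, all NSTTs with at most $\kappa$ successful runs on any annotated tree.*

*Proof.* It suffices to give domain automata of polynomial size. For item 1, take the one-state automaton that accepts all trees.

For the other items, we use the projection $\pi(A)$ of [5]. Its states are pairs of a state of $A$ and a Boolean. Its runs on $t$ correspond bijectively to the pairs of an annotation $\beta$ and a run of $A$ on $t\times\beta$. By functionality, all successful runs use the same $\beta$. So $\pi(A)$ is unambiguous whenever $A$ is, which proves item 2.

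For item 3, order the runs of $\pi(A)$ on a tree lexicographically, reading nodes in preorder. For $1\le j\le\kappa$, let $D_j$ guess $j$ runs and compute, deterministically and bottom-up, how each compares with the next. It accepts if the runs are successful and strictly increasing. If $\pi(A)$ has $r\le\kappa$ successful runs on $t$, then $D_j$ has $\binom rj$. The disjoint union of the $D_j$ has $2^r-1$ successful runs on $t$, and this number is odd exactly if $r>0$. ∎

The conclusion of [5] asks whether deterministic NSTTs with total languages can be identified in polynomial time. This holds even if every hypothesis must belong to that class.

**Corollary 2.** *Total deterministic NSTTs are identifiable in polynomial time and data by a learner that always returns a total deterministic NSTT.*

*Proof.* A deterministic NSTT $A'$ is total exactly if every tree lies in $\mathsf{odd}(\pi(A'))$. Lemma 1 tests this in polynomial time.

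Change Step 4 as follows. If some kept center $B$ has a total deterministic first component, return that component. Its language equals $[B]$, since $B$ is functional, so it contains $S$. By the proof of Theorem 1, this case applies and gives the target query whenever $S_0\subseteq S\subseteq\mathsf{lan}_q$.

Otherwise, return a deterministic automaton for
$$S\cup\{t\times\mathsf{false}\mid t\text{ has no annotation in }S\}.$$
It has one state for each distinct subtree of $t\times\beta$ or $t\times\mathsf{false}$ with $t\times\beta\in S$, and one further state for all other trees without selected nodes. ∎

## 6 Scope of the Result

In this section, $\Sigma$ consists of a binary symbol $f$ and the constants $0$ and $1$. We represent words by the trees $\mathsf{comb}(\varepsilon)=0$ and $\mathsf{comb}(xb)=f(\mathsf{comb}(x),b)$. For a set of words $W$, the query $q_W$ selects the root of $\mathsf{comb}(x)$ when $x\in W$, and selects nothing else.

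### 6.1 Succinctness of Total NSTTs

We show that Corollary 1 cannot be obtained by converting the target and then applying a learner for deterministic or multiplicity automata. The examples are standard. The second uses the disjointness matrix of Razborov [20].

**Proposition 3.** *There are families of queries, indexed by $m$ and defined by total NSTTs of size polynomial in $m$, with the following properties.*

1. *For the first family, every deterministic NSTT has at least $2^{m-1}$ states.*
2. *For the second family, every unambiguous NSTT has $m^{\Omega(\log m)}$ states. So does every multiplicity automaton, over any field, that computes the characteristic function of the query's language.*

*Proof.* Suppose that $W$ and its complement have nondeterministic word automata with $s$ states. Then $q_W$ has a total NSTT with $O(s)$ states. It guesses whether the tree is the comb of a word in $W$, the comb of a word outside $W$, or not a comb, and checks this guess together with the annotation.

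For item 1, let $W$ contain the words whose $m$-th letter from the end is 1. Both $W$ and its complement have automata with $O(m)$ states. A deterministic NSTT for $q_W$ assigns a state to each tree $\mathsf{comb}(x)\times\mathsf{false}$ with $|x|=m-1$, since $x$ has a proper extension in $W$. If two such words differ at position $i$, then appending $0^i$ puts exactly one of them in $W$. So these $2^{m-1}$ states are distinct.

For item 2, put $k=\lfloor\log_2m\rfloor$ and identify words of length $m$ with subsets of $\{1,\dots,m\}$. Let $W$ contain the concatenations $xy$ of two disjoint sets of size at most $k$. A small automaton for the complement checks that the format is wrong, or guesses a common element.

For a fixed disjoint pair, a uniformly random set $Z$ satisfies $x\subseteq Z$ and $y\cap Z=\emptyset$ with probability at least $m^{-2}$. There are at most $4^m$ pairs, and $(1-m^{-2})^{2m^3}\le e^{-2m}<4^{-m}$. So some list of $2m^3$ sets separates all disjoint pairs. An automaton of polynomial size for $W$ guesses a set from this list and checks the format and the separation.

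Now consider the matrix indexed by sets $x,y$ of size at most $k$, with entries
$$\mathbf 1[x\cap y=\emptyset]=\sum_{I\subseteq x\cap y}(-1)^{|I|}.$$
It equals $Q\,\mathrm{diag}((-1)^{|I|})\,Q^{\mathsf T}$, where $Q_{x,I}=\mathbf 1[I\subseteq x]$. When the sets are ordered by size, $Q$ is triangular with unit diagonal. Over every field, the matrix therefore has full rank, which is at least $\binom mk=m^{\Omega(\log m)}$.

Its entry at $(x,y)$ tells whether $\mathsf{comb}(xy)$, with only the root selected, is correctly annotated. Cutting this tree at $\mathsf{comb}(x)$ factors the matrix through the state space of any multiplicity automaton for the query's language. The same holds for an unambiguous NSTT, by counting runs. ∎

### 6.2 Necessity of the Assumptions

The first obstruction below is familiar in the inference of tree automata [11, 16]. The second is de la Higuera's argument for word automata [6].

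**Proposition 4.** *The following hold whatever the running time of the learner.*

1. *If examples are measured without sharing, total deterministic NSTTs do not have characteristic samples of polynomial size.*
2. *Even with sharing, arbitrary NSTTs do not have characteristic samples of size polynomial in the size of the NSTT alone.*

*Proof.* Given characteristic samples for two distinct queries, one of them must contain a tree on which the queries differ. Otherwise their union would be consistent with both queries, and the learner would have to return both.

For item 1, consider the query that selects only the root of the perfect binary tree of height $m$ whose leaves are all $0$. It has a total deterministic NSTT with $O(m)$ states. It differs from the empty query only on this tree, which has $2^{m+1}-1$ nodes. The sample for the empty query is finite, so for large $m$ the other sample contains this tree.

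For item 2, let $W_r$ contain the words $0^j$ such that at least one of the first $r$ primes does not divide $j$. By guessing the prime, an NSTT of size polynomial in $r$ defines $q_{W_r}$. Let $W=\{0^j\mid j\ge1\}$. The queries $q_{W_r}$ and $q_W$ differ only on trees $\mathsf{comb}(0^j)$ where $j$ is a positive multiple of the product of these primes. Such a tree has shared size $j+1>2^r$. For large $r$, it must occur in the sample for $q_{W_r}$. ∎

## 7 Conclusion

We have shown that determinism is not needed to identify NSTTs in polynomial time and data. It suffices that the domain has a small unambiguous automaton, or more generally a small automaton that recognizes it by the parity of its runs. Deterministic NSTTs and total nondeterministic NSTTs both meet this condition.

The result concerns what is possible in the learning model. Our characteristic samples contain encoded certificates, so they are unlikely to occur among ordinary Web pages. The learner returns a union of candidates, which may be larger than the target.

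Two questions remain open. The first is whether characteristic samples for total NSTTs can be computed in polynomial time rather than polynomial space. The second is whether total NSTTs can be learned exactly in polynomial time from annotation and equivalence queries.

## References

1. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
3. N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123(1):146–153, 1995.
4. J. Carme, R. Gilleron, A. Lemay, and J. Niehren. Interactive learning of node selecting tree transducer. *Machine Learning*, 66(1):33–67, 2007.
5. J. Carme, A. Lemay, and J. Niehren. Learning node selecting tree transducer from completely annotated examples. In *ICGI*, LNAI 3264, p. 91–102, 2004.
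6. C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 1997.
7. L. Fortnow, R. Impagliazzo, V. Kabanets, and C. Umans. On the complexity of succinct zero-sum games. *Computational Complexity*, 17(3):353–376, 2008.
8. E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.
9. S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2):255–267, 1996.
10. A. Habrard and J. Oncina. Learning multiplicity tree automata. In *ICGI*, LNAI 4201, 2006.
11. A. Kasprzik. One-shot learning and the polynomial characterizability barrier. Technical report 12-4, University of Trier, 2012.
12. D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, PMLR 98, p. 506–528, 2019.
13. K.-I. Ko. On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences*, 26(2):209–221, 1983.
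14. A. Lemay, J. Niehren, and R. Gilleron. Learning n-ary node selecting tree transducers from completely annotated examples. In *ICGI*, LNAI 4201, 2006.
15. R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, p. 734–740, 1994.
16. I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16, 2015.
17. A. Mendoza-Drosik. Nondeterministic functional transducer inference algorithm. arXiv:2011.05710, 2020.
18. J. Niehren, J. Champavère, A. Lemay, and R. Gilleron. Query induction with schema-guided pruning strategies. *Journal of Machine Learning Research*, 14:927–964, 2013.
19. J. Oncina and P. García. Inference of recognizable tree sets. Technical report DSIC-II/47/93, 1993.
20. A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10(1):81–93, 1990.
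21. H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing*, 19(3):424–437, 1990.
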